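# On the Number of Maximum Flows per Bit in a Cost Scaling Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost scaling algorithm of Bland and Jensen reads the costs of a minimum cost flow problem one bit at a time and solves $O(|V|)$ maximum flow problems per bit. We ask how many it actually solves for the $j$-th bit. We answer this for an idealized form of their edge symmetric test problems: complete $n\times n$ capacitated transportation problems with uniform costs, real capacities, and supplies and demands that are met exactly. With high probability, for $j\le n$ and up to powers of $\log n$, the number is $1$ while $2^j\le n$, grows as $(2^j/n)^{1/5}$ until $2^j=n^{9/4}$, and then remains $n^{1/4}$. In the middle range every optimal basis of the $j$-bit problem differs from the final basis in $n^{9/5}2^{-4j/5}$ edges, again up to powers of $\log n$. Shortly after that range, the number of maximum flows divided by $|V|^{1/4}$ converges in distribution to half the range of Brownian motion on the continuum random tree.

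**Key words and phrases:** network flow, scaling, sensitivity analysis, probabilistic analysis, random spanning tree

## Introduction

A cost scaling algorithm solves a minimum cost network flow problem in phases. Phase $j$ converts an optimal solution for the leading $j-1$ bits of the costs into one for the leading $j$ bits. Bland and Jensen [5] do this with $O(|V|)$ maximum flow computations, and their bound is the same for every phase. On random dense transportation problems their code ran far faster than the worst-case analysis suggests. They also remark that the maximum flow subproblems become sparse as the phases proceed.

We ask what happens to the *number* $N_j$ of subproblems in phase $j$. One might expect it to fall, since each new bit changes the problem less. In fact it rises, and it does so as the fifth root of the precision.

The distribution is as follows. The graph $G=(V,E)$ has $n$ sources, $n$ sinks, and an edge from each source to each sink. Fix $\beta>0$. Each edge $e$ independently receives three independent numbers:

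- a preliminary flow $f(e)$, exponential with mean one;
- a margin $g(e)$, uniform on $[0,\beta]$;
- a cost $a(e)$, uniform on $[0,1]$.

The flow on $e$ must lie between $0$ and $f(e)+g(e)$, and the supplies and demands are those of $f$. Given its total, $f$ is uniform on a simplex, as in the edge symmetric generator of [5]. The first $\Lambda$ phases are the whole run of the algorithm on uniform $\Lambda$-bit integer costs.

Two idealizations should be kept in mind. Our capacities and supplies are real numbers. Our supplies and demands must be met exactly, whereas the generator of [5] relaxes them. We scale in base two.

Put

$$\nu_j=\begin{cases}1, & 2^j\le n,\\ (2^j/n)^{1/5}, & n\le 2^j\le n^{9/4},\\ n^{1/4}, & n^{9/4}\le 2^j,\end{cases}\qquad\qquad k_j=n^{9/5}\,2^{-4j/5}. \tag{0.1}$$

In the next two theorems $\gamma$ is an absolute constant.

**Theorem 0.2** With probability tending to one as $n\to\infty$,
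$$\nu_j(\ln n)^{-\gamma}\le N_j\le \nu_j(\ln n)^{\gamma}\qquad\text{for all } 1\le j\le n.$$
For each fixed $\varepsilon>0$, with probability tending to one, $N_j\le C/\varepsilon$ whenever $2^j\le n^{1-\varepsilon}$. Here $C$ depends only on $\beta$.

Let $T$ be the optimal basis, a spanning tree, for the unrounded costs $a$.

**Theorem 0.3** With probability tending to one, for all $\log_2 n\le j\le n$ and every optimal basis $T'$ of the $j$-bit problem,
$$\lfloor k_j(\ln n)^{-\gamma}\rfloor\le |T\setminus T'|\le k_j(\ln n)^{\gamma}.$$

Normalize the Brownian continuum random tree so that the distance between two random points exceeds $t$ with probability $e^{-t^2/2}$. Let $R$ be the maximum minus the minimum of standard Brownian motion indexed by this tree. Up to a constant factor, $R$ is the length of the support of integrated super-Brownian excursion [1].

**Theorem 0.4** If $j=j(n)\le n$ and $2^j\ge n^{9/4}(\ln n)^9$, then $N_j/|V|^{1/4}$ converges in distribution to $R/2$.

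There is a short heuristic reason for the exponent $1/5$. Let $h=2^{-j}$. A piece of $T$ of diameter $\ell$ has about $\ell^2$ vertices. Rounding the costs moves the potentials inside it by about $h\sqrt\ell$. The smallest reduced cost of a nonbasic edge leaving it is about $1/(n\ell^2)$. Rounding errors should therefore stop accumulating when these two quantities are equal, which happens at $\sqrt\ell=(nh)^{-1/5}$. The main difficulty is to prove that they do stop, at every vertex, although the flow itself changes.

Section 1 expresses $N_j$ in terms of potentials. Sections 2 and 3 describe the optimal solution for the unrounded costs. Sections 4 and 5 bound the movement of the potentials, and Section 5 contains the central argument. The theorems are proved in Sections 6 and 7. Section 8 discusses earlier work.

We write $\operatorname{osc}(y)=\max y-\min y$ and $L=\lceil(\ln n)^2\rceil$, and we assume that $n$ is large. The letters $c$ and $C$ denote positive constants that depend only on $\beta$ and may change from line to line. An event holds *with high probability* if its probability tends to one. It holds *with overwhelming probability* if it fails with probability $n^{-\omega(1)}$, uniformly in the parameters involved. Polynomially many events of the second kind may be assumed to hold together.

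## 1. Maximum Flows and Potentials

Let $A$ be the vertex-edge incidence matrix, so that $(yA)(e)=y(v)-y(u)$ for $e=(u,v)$. After subtracting $f$ from the flow, the problem with costs $a'$ becomes

$$\text{minimize } a'x\quad\text{subject to}\quad Ax=0,\quad -f\le x\le g.$$

A feasible $x$ and a potential $y$ form an *optimal pair* if

$$(a'-yA)(e)>0\ \Rightarrow\ x(e)=-f(e),\qquad (a'-yA)(e)<0\ \Rightarrow\ x(e)=g(e). \tag{1.1}$$

An edge with reduced cost zero is *tight*.

Almost surely no feasible flow is at a bound on every edge of a cut. Hence the edges strictly between their bounds always form a connected spanning subgraph. For a basic solution they form a spanning tree, its *basis*. It follows that for every $a'$ the optimal potential is unique up to an additive constant. We fix a root $\rho$ and set its potential to zero.

Almost surely no cycle has cost zero under $a$, so the optimal flow for $a$ is also unique. From now on $(x,y)$ is the optimal pair for $a$, and $T$ is its basis. Put $p=yA$ and $r=a-p$. Let $a^j=2^{-j}\lfloor 2^ja\rfloor$, and let $y^j$ be the optimal potential for $a^j$.

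Phase $j$, which is the procedure PERTURB of [5], works with the integer costs $2^ja^j$. It starts from the doubled potential $2^jy^{j-1}$ and moves each edge that violates (1.1) to the required bound. This creates excesses and deficits. It then sends a maximum flow from the excesses to the deficits through the tight edges. If some excess remains, it raises the potential by one on the deficit side of a minimum cut and repeats. The count $N_j$ includes the last maximum flow, even if there is nothing to send.

**Lemma 1.2** $N_j=1+2^j\operatorname{osc}(y^j-y^{j-1})$.

**Proof** Up to an additive constant, $2^j(y^j-y^{j-1})$ is a sum of $N_j-1$ zero-one vectors. Its oscillation is therefore at most $N_j-1$. If $N_j>1$, take a vertex with excess and a vertex with deficit at the start of the last maximum flow. Excesses and deficits only shrink, so every earlier minimum cut separated these two vertices in the same direction. Their potential difference has changed by $N_j-1$. ■

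Any method that changes the potential by a zero-one vector per maximum flow thus needs at least $N_j-1$ of them. So our lower bounds also apply to the edge-by-edge algorithm of [5] and to the vertex-by-vertex algorithm of Röck [17].

We shall compare other optimal pairs with $(x,y)$ in the residual network of $x$. An edge of $T$ gives two residual arcs. Any other edge gives one, directed forward if $x(e)<0$ and backward if $x(e)>0$. An arc $\alpha$ has residual capacity $\kappa(\alpha)$ and reduced cost $r(\alpha)=|r(e)|$. Cost perturbations change sign on backward arcs, and functions on arcs are extended to paths by summation.

Let $(x',y')$ be optimal for $a+\Delta$. Regard $z=x'-x$ as a nonnegative circulation on the residual arcs that uses at most one arc of each edge. Put $d=y-y'$ and $s=r+\Delta$. The *drop* on $\alpha=(u,v)$ is
$$\mu(\alpha)=\big(d(u)-d(v)-s(\alpha)\big)^+ .$$
The new reduced cost of $\alpha$ is $s(\alpha)+d(v)-d(u)$, so (1.1) gives

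$$\begin{aligned}&d(v)\ge d(u)-s(\alpha)-\mu(\alpha),\quad\text{with equality if } z(\alpha)>0;\\ &\mu(\alpha)>0\ \Rightarrow\ z(\alpha)=\kappa(\alpha).\end{aligned} \tag{1.3}$$

These conditions are unchanged if all arcs are reversed and $d$ is replaced by $-d$.

## 2. The Distribution of the Optimal Pair

Let $E^-=\{e:x(e)<0\}$ and $E^+=\{e:0<x(e)<\beta/2\}$. Call $(x,y)$ *regular* if the following hold for suitable constants.

- (R1) $c\le p(e)\le 1-c$ for every edge.
- (R2) At each vertex the numbers $|x(e)|$ sum to at most $Cn$.
- (R3) Each of $E^-$ and $E^+$ contains at least $cn$ edges at every vertex. Each contains at least $c|I||J|$ edges from $I$ to $J$, for every set $I$ of at least $L$ sources and every set $J$ of at least $L$ sinks.

Put $p^*=2/(2+\beta)$.

**Lemma 2.1** With high probability $(x,y)$ is regular, and the optimal potential for every $a'\in[0,1]^E$ has oscillation at most $C$. Moreover $\max_e|p(e)-p^*|\to0$ in probability.

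**Proof** Let $x^*(e)=g(e)$ if $a(e)<p^*$, and $x^*(e)=-f(e)$ otherwise. These variables are independent and have mean zero. Put $m=\min(f,g)$. By standard moment bounds, with high probability every vertex $v$ has three properties:

- $|(Ax^*)(v)|\le n^{2/3}$;
- at least $3n/4$ edges at $v$ have $m(e)\ge c$;
- the squares of $f(e)+g(e)$ at $v$ sum to at most $Cn$.

Let $(x',y')$ be optimal for $a'\in[0,1]^E$. By (1.1),
$$\sum_e|(a'-y'A)(e)|\,m(e)\le -a'x'\le Cn^2,$$
and hence $\sum_e|(y'A)(e)|m(e)\le Cn^2$. Let $t$ be a median of $y'$ on the sources. Each sink $v$ meets at least $n/4$ edges with $m(e)\ge c$ and $|(y'A)(e)|\ge|y'(v)-t|$. So $|y'(v)-t|$ sums to at most $Cn$ over the sinks. In particular the median on the sinks is within $C$ of $t$. The symmetric argument then gives $\sum_{v\in V}|y'(v)-t|\le Cn$.

Let $v$ maximize $y'$. An edge joining $v$ to a vertex of potential below $y'(v)-1$ carries at least $m(e)$ into $v$. By conservation and the Cauchy–Schwarz inequality, at least $cn$ vertices must have potential within $1$ of $y'(v)$. Thus $y'(v)\le t+C$. The minimum is treated in the same way, which proves the bound on the oscillation.

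Now let $q$ equal $y$ on the sources and $y-p^*$ on the sinks, so that $qA=p-p^*$. Every term of

$$\sum_e (x-x^*)(e)\,(qA)(e)=-qAx^*=O(n^{5/3}) \tag{2.2}$$

is nonnegative. Fix a small $\varepsilon>0$. Let $H^+$ consist of the edges with $g(e)\ge\beta/2$ and $a(e)-p^*\in(0,\varepsilon)$, and define $H^-$ likewise with $(-\varepsilon,0)$. If $e\in H^\pm$ and $\pm(qA)(e)>\varepsilon$, then $|(x-x^*)(e)|\ge\beta/2$. Both $H^+$ and $H^-$ are binomial random graphs of constant density. With high probability they have linear minimum degree, and $\Omega(n^2)$ edges between any sets of sources and sinks of a given linear size.

At a vertex $v$ maximizing $q$, every edge carries at least as much into $v$ under $x$ as under $x^*$. The total difference is at most $n^{2/3}$. Hence $\Omega(n)$ vertices on the side opposite $v$ have $q\ge q(v)-\varepsilon$. A similar set exists at the minimum.

Suppose $\operatorname{osc}(q)>4\varepsilon$. Then there are sets of sources and sinks, both of linear size, whose values of $q$ are separated by more than $\varepsilon$. Indeed, use the two sets just found if they lie on opposite sides. Otherwise use one of them and the half of the other side lying beyond the midrange of $q$. This makes (2.2) of order $n^2$, a contradiction. So $\max|p-p^*|\to0$ in probability.

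This gives (R1), and (R2) follows from the third property above. Finally, $E^-$ contains all edges with $a(e)>(1+p^*)/2$, and $E^+$ contains all edges with $a(e)<p^*/2$ and $g(e)<\beta/2$. These are binomial random graphs of constant density, so (R3) follows from the Chernoff bound and a union bound. ■

For a regular pair define weights

$$w(e)=\frac1{1-p(e)}\quad\text{if }x(e)<0,\qquad\qquad w(e)=\frac{\beta-x(e)}{p(e)}\quad\text{if }x(e)>0. \tag{2.3}$$

All weights are at most $C$, and those on $E^-\cup E^+$ are at least $c$.

**Lemma 2.4** Given a regular pair $(x,y)$, the probability that $T=t$ is proportional to $\prod_{e\in t}w(e)$. Given also $T$, the data of different edges are independent, with the following laws.

(a) For $e\notin T$, $|r(e)|$ is uniform on $[0,1-p(e)]$ if $x(e)<0$ and on $[0,p(e)]$ otherwise. The bound that $x(e)$ does not attain is independent of $r(e)$ and has its original law.

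(b) For $e\in T$, the bounds have their original laws conditioned on $-f(e)<x(e)<g(e)$.

**Proof** Fix a spanning tree $t$. On the event $T=t$, the attained bounds are the numbers $|x(e)|$ for $e\notin t$, and the costs on $t$ are the numbers $p(e)$. Replace these data by the coordinates $(x,y)$. Since $A$ is totally unimodular, the Jacobian is one, with respect to Lebesgue measures on circulations and on potentials that do not depend on $t$.

The event $T=t$ places only the following conditions on the other data. Off $t$, the number $a(e)-p(e)$ has the sign opposite to $x(e)$. On $t$, we have $-f(e)<x(e)<g(e)$. This proves (a) and (b).

Integrate out these other data. Wherever $0<p<1$ and $x<\beta$, the density of $(T,x,y)$ is

$$\Phi(t,x,y)=\prod_{\substack{e\notin t\\x(e)<0}}(1-p(e))\,e^{x(e)}\prod_{\substack{e\notin t\\x(e)>0}}\frac{p(e)}\beta\ \prod_{\substack{e\in t\\x(e)<0}}e^{x(e)}\prod_{\substack{e\in t\\x(e)>0}}\frac{\beta-x(e)}\beta . \tag{2.5}$$

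This is $\prod_{e\in t}w(e)$ times a function of $(x,y)$ alone. ■

The costs on $T$ are determined by $y$, but their low-order bits are nearly independent. Let $\Pr^*$ be the law under which $T$ has its true distribution and the residues $a(e)\bmod h$, $e\in T$, are independent and uniform given $T$.

**Lemma 2.6** Let $h\le2/n$, and let $\mathcal B$ be an event determined by $T$ and these residues. Then
$$\Pr\big(\mathcal B\text{ and }(x,y)\text{ is regular}\big)\le e^{Cn^2h^2}\,{\Pr}^*(\mathcal B).$$

**Proof** Let $\xi\in[0,h)^V$ vanish at $\rho$. For a regular pair, (2.5) and (R1) give
$$\Phi(t,x,y+\xi)\,\Phi(t,x,y-\xi)\ge(1-Ch^2)^{n^2}\,\Phi(t,x,y)^2 .$$
So $\Phi(t,x,y)$ is at most $e^{Cn^2h^2}$ times the average of $\Phi(t,x,y\pm\xi)$. The probability in question is therefore at most $e^{Cn^2h^2}$ times the average of $\Pr((T,y\mp\xi)\in\mathcal B)$.

Now take $\xi$ uniformly at random. Modulo $h$, the coordinates of $y\mp\xi$ off $\rho$ are independent, uniform, and independent of $T$. The same is true of their differences along the edges of $T$. ■

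## 3. The Shape of the Optimal Basis

Root $T$ at $\rho$, and fix an integer scale $\ell$. An edge of $T$ is *wide* if both its residual capacities are at least $1/\ell$. The *pool* of $v$ consists of $v$ and those descendants whose path to $v$ has fewer than $2\ell$ edges, all of them wide.

A *gate* is a vertex whose depth is a positive multiple of $2\ell$ and whose pool has at least $\ell^2/L^2$ vertices. Different gates have disjoint pools. The *stem* of a gate is the path of $\ell$ edges from it toward the root. A path or cycle *passes* a gate if it traverses the whole stem, in either direction.

**Lemma 3.1** Given a regular pair, the following hold with overwhelming probability.

(a) All degrees in $T$ are at most $L$, and all depths are at most $L\sqrt n$.

(b) For $\ell\ge L$, every ball of radius $\ell$ in $T$ has at most $\ell^2L^2$ vertices.

(c) For $L^2\le\ell\le\sqrt n$, every stem contains, in each direction, an arc of capacity at most $L/\ell$.

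(d) For $L^2\le\ell\le\sqrt n$, every path of $6\ell L$ edges in $T$ passes a gate.

**Proof** *Independent parents.* Let $w(v)$ be the total weight at $v$. It lies between $cn$ and $Cn$. The transition matrix $\Pi(u,v)=w(uv)/w(u)$ has entries at most $C/n$. Applying (R3) to the neighborhoods of two vertices in $E^-$ gives

$$\Pi^3(u,v)\ge c/n\ \text{ on opposite sides},\qquad \Pi^4(u,v)\ge c/n\ \text{ on the same side}. \tag{3.2}$$

So the eigenvalues $1=\chi_1>\chi_2\ge\cdots$ of $\Pi$ satisfy $\chi_2\le1-c$. Also $\sum\chi_i=0$ and $\sum\chi_i^2\le C$.

Let every $v\ne\rho$ independently choose a parent according to $\Pi(v,\cdot)$, and give the chosen edge capacities as in Lemma 2.4(b). Conditioned on the absence of cycles, this produces $T$ with its capacities. By the matrix-tree theorem, the probability that there is no cycle is
$$\frac{w(\rho)}{\sum_v w(v)}\prod_{i\ge2}(1-\chi_i)\ \ge\ \frac cn\exp\Big(-\sum_{i\ge2}\chi_i-C\sum_{i\ge2}\chi_i^2\Big)\ \ge\ \frac cn .$$
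Events of overwhelming probability therefore survive the conditioning, and we may work with independent parents. The successive ancestors of a vertex then follow the Markov chain $\Pi$ until they repeat or reach $\rho$.

*Parts (a) and (c).* The number of children of a vertex is a sum of independent indicators with bounded mean. This gives the degree bound. After $\sqrt n$ steps without repetition, (3.2) gives the chain a probability $c/\sqrt n$ of repeating in each further four steps. This gives the depth bound.

At each step the chain uses $E^-$ with probability at least $c$, and likewise $E^+$. An edge of $E^-$ has an exponential backward capacity. An edge of $E^+$ has a forward capacity uniform on $[0,\beta-x(e)]$. So each step has probability at least $cL/\ell$ of giving a capacity at most $L/\ell$ in a prescribed direction. The chance that $\ell$ steps give none is at most $e^{-cL}$, which proves (c).

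*Generations.* Let $X_0$ be a fixed set of $k$ vertices, where $L^2\le k\le2\sqrt n$. Put $U_t=V\setminus(X_0\cup\dots\cup X_t)$, and let $X_{t+1}$ consist of the vertices of $U_t$ whose parent is in $X_t$. Put $X'_0=X_0$. Let $X'_{t+1}$ consist of the vertices of $X_{t+1}$ joined to a parent in $X'_t$ by an edge with both capacities at least $1/k$. We claim that with overwhelming probability

$$ck\le|X'_t|\le|X_t|\le Ck\qquad\text{for all } t\le k/L. \tag{3.3}$$

Stop the process when $|X_t|$ first exceeds $C_1k$, for a large constant $C_1$. By the Chernoff bound we may assume that the generation at which this happens still has size $O(k)$. Only $O(k^2/L)=o(n)$ vertices are reached. Write $w(\cdot,\cdot)$ for the total weight between two sets. Then $Y_t=w(X'_t,U_t)/n$ lies between $c|X'_t|$ and $C|X'_t|$, with constants independent of $C_1$.

Given the past, the vertices $u\in U_t\setminus\{\rho\}$ choose parents in $X_t\cup U_t$ independently, with probabilities $w(uv)/w(u,X_t\cup U_t)$. Hence
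$$\tilde Y_{t+1}=\frac1n\sum_{u\in X'_{t+1}}w(u,X_t\cup U_t)$$
is a sum of independent bounded terms. By (2.3) and Lemma 2.4(b), $w(e)$ times the probability that $e$ has a capacity below $1/k$ is at most $C/k$. So $\tilde Y_{t+1}$ has conditional mean $Y_t-O(1)$ and conditional variance $O(k)$. Moreover
$$\tilde Y_{t+1}-Y_{t+1}=w(X'_{t+1},X_t\cup X_{t+1})/n=O(k^2/n)=O(1).$$

Thus $Y_t-Y_0$ differs by $O(t)=o(k)$ from a martingale. Its increments have conditional moment generating functions at most $e^{O(\theta^2k)}$ for $|\theta|\le1$. Take $\theta$ to be a small multiple of $L/k$. The maximal inequality shows that the martingale stays within $Y_0/4$ of zero up to time $k/L$, except with probability $e^{-\Omega(L)}$. So $Y_0/2\le Y_t\le2Y_0$.

The same calculation applies to $X_t$ in place of $X'_t$. For large $C_1$ the process is therefore never stopped, and (3.3) follows.

*Parts (b) and (d).* Statement (3.3) involves only the choices of vertices outside $X_0$. So $X_0$ may be selected by first exposing a line of ancestors contained in it.

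Part (b) is trivial if $\ell L>2\sqrt n$. Otherwise let $X_0$ consist of $v$, its first $\ell$ ancestors (as far as they exist), and enough other vertices to make $k=\ell L$. The ball about $v$ lies in $X_0\cup\dots\cup X_\ell$, which has at most $C\ell^2L$ vertices.

For (d), suppose $v$ is the top of a line of $\ell$ wide edges. Apply (3.3) to the upper $\ell$ vertices of that line. The sets $X'_t$ with $t\le\ell/L$ lie in the pool of $v$, so the pool has at least $c\ell^2/L\ge\ell^2/L^2$ vertices.

Any $\ell$ consecutive steps of the chain are all wide with conditional probability at least $(1-C/\ell)^\ell\ge c$. So for every vertex with $2\ell L$ distinct ancestors, one of the ancestors at distances $2\ell,4\ell,\dots,2\ell L$ tops such a line, with overwhelming probability. Hence every upward path of $3\ell L$ edges passes a gate. Every path in $T$ is the union of at most two upward paths. ■

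Call a perturbation $\Delta$ *$h$-small* if $|\Delta(e)|\le h$ for every edge and $|\Delta(Q)|\le hL\sqrt{|Q|}$ for every path $Q$ in $T$. Here $|Q|$ is the number of edges of $Q$.

**Lemma 3.4** With high probability the following hold for all $\log_2n\le j\le n$, where $h=2^{-j}$.

(a) The perturbation $a^j-a$ is $h$-small.

(b) Let $\Delta$ be $a^j-a$ or $a^j-a^{j-1}$, and let $L\le\ell\le\sqrt n/L^2$. Then $T$ contains at least $n/(8\ell^2L^2)$ disjoint paths $Q$ with $|\Delta(Q)|\ge h\sqrt\ell/10$.

**Proof** Use Lemma 2.6 with modulus $2h$. It suffices to prove each assertion with overwhelming probability under $\Pr^*$, for a fixed tree satisfying Lemma 3.1(b).

Under $\Pr^*$ the values of $\Delta$ on $T$ are independent. They are uniform on $(-h,0]$ in the first case and on $\{0,h\}$ in the second. Forward and backward edges alternate along any path, so $\Delta(Q)$ has mean at most $h/2$ in absolute value. Hoeffding's inequality gives (a).

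For (b), take a maximal set of vertices at pairwise distances greater than $2\ell$. By Lemma 3.1(b) it has at least $n/(2\ell^2L^2)\ge L^2/2$ members. No ball of radius $\ell$ covers $V$, so each member starts a path of $\ell$ edges, and these paths are disjoint. By the central limit theorem each has $|\Delta(Q)|\ge h\sqrt\ell/10$ with probability at least $1/2$. These events are independent, so with overwhelming probability at least a quarter of them occur. ■

In the next two sections we condition on a regular pair, and on a tree and tree capacities satisfying Lemma 3.1. The remaining randomness is that of Lemma 2.4(a). We use the notation of (1.3).

## 4. The Early Phases

When $h$ is well above $1/n$, each vertex meets many edges of reduced cost $O(h)$. These edges alone hold the potentials together.

**Lemma 4.1** There is a constant $h_0>0$ such that for $L^2/n\le h\le h_0$ the following holds with overwhelming probability. If $f+g\le4\ln n$ on every edge, then every $\Delta$ with $\max|\Delta|\le h$ has
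$$\operatorname{osc}(d)\le Ch\,\frac{\ln n}{\ln(nh)} .$$

**Proof** Put $q=nh\ge L^2$. At each vertex, the edges with $|r(e)|\le h$ have total capacity at most $C_1q$. For nonbasic edges this follows from (R2) and the Chernoff bound, with capacities truncated at $4\ln n$. The basic edges contribute at most $4L\ln n\le q$.

Let $c_1$ be half the degree constant in (R3). Consider pairs $\emptyset\ne S\subseteq S'\subseteq V$ of two kinds:

(i) $|S'|\le\min(c_1n,\sqrt q\,|S|)$;

(ii) $S$ contains $c_1n/2$ vertices of one side, and $V\setminus S'$ contains $n/3$ vertices of the other.

In both cases (R3) gives at least $cn|S|$ nonbasic residual arcs from $S$ to $V\setminus S'$. Let $K$ be a large constant and put $h_0=c/K$. Each of these arcs independently has reduced cost at most $Kh$ and capacity at least $\min(1,\beta/2)$, with probability at least $cKh$. Their total capacity therefore exceeds $C_1q|S|$, except with probability $e^{-q|S|}$.

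For a given $|S|$ there are at most $(2n)^{3\sqrt q|S|}$ pairs of the first kind. There are at most $9^n$ pairs of the second kind. So with overwhelming probability the conclusion holds for all these pairs, and also with the arcs reversed.

Now take $S=\{d\ge t\}$, assumed nonempty, and $S'=\{d\ge t-(K+1)h\}$. By (1.3), an arc that carries $z$ into $S$ has $r<h$. So at most $C_1q|S|$ units enter $S$. Every arc from $S$ to $V\setminus S'$ with $r\le Kh$ is saturated. By conservation, the pair $(S,S')$ is of neither kind.

Start at $t=\max d$ and lower $t$ in steps of $(K+1)h$. Since (i) always fails, $|S|$ exceeds $c_1n$ after $O(\ln n/\ln q)$ steps. Since (ii) always fails, two further steps put more than two thirds of each side in $S$. The same argument applies from $\min d$, and the two resulting sets intersect. ■

## 5. The Middle Phases

When $h$ is well below $1/n$, most vertices meet no nonbasic edge of small reduced cost. We work with the gates instead. Flow can climb only slightly in $d$ between one gate and the next, and only a little flow passes each gate. On the other hand, the gates are joined by an expander of cheap paths, and a large variation in $d$ saturates many of these. An exponential weight lets us compare the two effects.

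**Lemma 5.1** Let $n^{-9/4}\le h\le1/(nL^{20})$. With probability $1-O(L^{-2})$, every $h$-small $\Delta$ has
$$\operatorname{osc}(d)\le L^{23}\,h\,(nh)^{-1/5}.$$

**Proof** Put
$$\ell=\lfloor(nh)^{-2/5}L^{-4}\rfloor,\qquad \lambda=\ell L^2,\qquad B=\ell^2L^6,\qquad \delta=hL^2\sqrt\ell,\qquad \tau=\frac{L^{14}}{n\ell^2}.$$
Then $L^4\le\ell\le\sqrt n/L^4$ and $nB\delta\le L^{-2}$. A path in $T$ with at most $\lambda$ edges has $|s|=|\Delta|\le\delta$. A ball of radius $\lambda$ has at most $B\le n/L^2$ vertices.

Let $W$ be the set of gates at scale $\ell$. Every vertex starts a tree path of $\lambda$ edges, so by Lemma 3.1(d) it lies within distance $\lambda$ of a gate. Consequently $|W|\ge2n/B\ge L^2$.

*Step 1. Paths with short basic stretches.* Call a simple residual path or cycle *local* if each of its maximal subpaths in $T$ has at most $\lambda$ edges. We do not count the two arcs of one edge as a cycle. Put $\delta_1=4L\delta$. We show that with probability $1-O(L^{-2})$,

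$$\text{every local cycle has } s>0,\quad\text{and every local path has } s\ge-3L\delta. \tag{5.2}$$

Suppose the path or cycle has $m\ge1$ nonbasic arcs. Then $s\ge r-3m\delta$. The reduced costs of these arcs are independent and have bounded densities, so
$$\Pr(r\le3m\delta)\le(Cm\delta)^m/m!\le(C'\delta)^m .$$
A subpath in $T$, possibly a single vertex, is determined by its two ends. There are therefore at most $(2nB)^m$ such cycles and $(2nB)^{m+1}$ such paths.

Summing over all $m\ge1$ for cycles, and over $m>L$ for paths, gives $O(L^{-2})$. A path with $m\le L$ always has $s\ge-3L\delta$. This proves (5.2), on an event that does not depend on $\Delta$.

*Step 2. Links between gates.* The pool of a gate is a subtree with degrees at most $L$. So it has at least $\ell^2/(2L^3)\ge L$ vertices on each side.

For distinct gates $v$ and $v'$, (R3) gives at least $c\ell^4/L^6$ edges of $E^-$ from the pool of $v$ to the pool of $v'$. At most one of them is basic. Each of the others has $r\le\tau$ and capacity at least $1/\ell$ with probability at least $c\tau$. The probability that there is such an arc is at least
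$$\min\big(1/2,\ c\tau\ell^4/L^6\big)\ge L/|W| .$$

Different ordered pairs of gates use different edges. After discarding some successes at random, we obtain a binomial random digraph on $W$ with arc probability $L/|W|$. By the Chernoff bound, with overwhelming probability

$$\begin{aligned}&\text{all its in-degrees and out-degrees are at most } 2L;\\ &\text{each } S\subset W \text{ with } |S|\le|W|/2 \text{ has at least } L|S|/4 \text{ leaving arcs, and as many entering.}\end{aligned} \tag{5.3}$$

For each arc $(v,v')$ of this digraph form a *link*. It goes down from $v$ within its pool, crosses the chosen arc, and goes up within the other pool to $v'$. All arcs of a link have capacity at least $1/\ell$. Every subpath of a link has $s\le\delta_2$, where $\delta_2=\tau+3\delta$. Since pools are disjoint, each residual arc lies in at most $2L$ links.

The rest of the proof is deterministic.

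*Step 3. A weighted sum of drops.* Add a constant to $d$ so that zero is a median of $d$ on $W$. Put
$$\theta=16(4L\delta_1+\delta_2),\qquad\psi(v)=e^{d(v)/\theta},\qquad\Psi=\sum_{v\in W}\psi(v).$$
For an arc $\alpha=(u,v)$ let $\omega(\alpha)=\psi(u)(1-e^{-\mu(\alpha)/\theta})\ge0$. By (1.3),
$$\Omega:=\sum_\alpha\kappa(\alpha)\,\omega(\alpha)=\sum_\alpha z(\alpha)\,\omega(\alpha).$$

Let $Q=(v_0,\dots,v_m)$ be a residual path or cycle. Let $s_i$ and $\mu_i$ be the sums of $s$ and $\mu$ over its first $i$ arcs. By (1.3),
$$\psi(v_i)\ge\psi(v_0)\,e^{-(s_i+\mu_i)/\theta},$$
with equality if $z>0$ along $Q$. Substitute this in the definition of $\omega$. The differences $e^{-\mu_{i-1}/\theta}-e^{-\mu_i/\theta}$ telescope, and we obtain

$$\omega(Q)\le e^{\delta_1/\theta}\psi(v_0)-\psi(v_m)\qquad\text{if } z>0\text{ along } Q\text{ and all } s_i\ge-\delta_1; \tag{5.4a}$$

$$\omega(Q)\ge e^{-\delta_2/\theta}\psi(v_0)-\psi(v_m)\qquad\text{if all } s_i\le\delta_2. \tag{5.4b}$$

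*Step 4. An upper bound on $\Omega$.* Decompose $z$ into simple directed cycles. Each has $s\le0$ by (1.3), so it is not local, and so it passes a gate. Cut each cycle at the gates that it passes.

No resulting segment contains more than $\lambda$ consecutive edges of $T$, since otherwise the cycle would pass a gate in the interior of that segment. By (5.2), every part of a segment has $s\ge-3L\delta-h\ge-\delta_1$. The term $h$ allows for a segment that is a whole cycle.

Sum (5.4a) over the segments of one cycle. The result is at most $e^{\delta_1/\theta}-1\le2\delta_1/\theta$ times the sum of $\psi$ over the gates passed. By Lemma 3.1(c), the cycles passing a given gate carry a total flow of at most $2L/\ell$. Therefore

$$\Omega\le\frac1\ell\cdot\frac{4L\delta_1}\theta\,\Psi . \tag{5.5}$$

*Step 5. A lower bound on $\Omega$.* For $t\ge1$, at most half of the gates have $\psi>t$. Integrating (5.3) over these level sets gives
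$$\sum_{\text{links }(v,v')}\big(\psi(v)-\psi(v')\big)^+\ \ge\ \frac L4\sum_{v\in W}(\psi(v)-1)^+\ \ge\ \frac L4\big(\Psi-|W|\big).$$
By (5.4b) and $\omega\ge0$, the link from $v$ to $v'$ has
$$\omega\ge(\psi(v)-\psi(v'))^+-(\delta_2/\theta)\psi(v).$$
Each gate starts at most $2L$ links. Each arc of a link has capacity at least $1/\ell$ and lies in at most $2L$ links. Hence

$$\Omega\ge\frac1\ell\Big(\frac{\Psi-|W|}8-\frac{\delta_2}\theta\,\Psi\Big). \tag{5.6}$$

By the choice of $\theta$, (5.5) and (5.6) give $(\Psi-|W|)/8\le\Psi/16$. So $\Psi\le2|W|\le4n$, and every gate has $d\le\theta\ln(4n)$.

*Step 6. The other vertices.* A vertex on a cycle of the decomposition lies on a segment that starts at a gate. By (1.3) it has $d\le\theta\ln(4n)+\delta_1$.

For any vertex $u$, follow a tree path of at most $\lambda$ edges toward a gate. Stop at the tail $u'$ of the first arc with positive drop, or at the gate if there is no such arc. Then $d(u)\le d(u')+\delta$. An arc with positive drop is saturated, so $u'$ is a gate or lies on a cycle of the decomposition. Thus
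$$\max d\le\theta\ln(4n)+\delta_1+\delta .$$

All the properties used are symmetric under reversal of the arcs, so the same bound holds for $-d$. Finally $L\delta_1\le\tau$, so $\theta=O(\tau)$, and $\tau\le4L^{22}h(nh)^{-1/5}$. ■

## 6. Counting the Maximum Flows

**Proof of Theorems 0.2 and 0.3** Write $h=2^{-j}$ and $D_j=\operatorname{osc}(y-y^j)$. With high probability the conclusions of Lemmas 2.1, 3.1 and 3.4 hold, and $f+g\le4\ln n$ on every edge. The conclusions of Lemmas 4.1 and 5.1 also hold with high probability for all of the $O(\log n)$ parameter values used below.

By Lemma 2.4(a) we may assume two further facts. Every nonbasic edge has $|r(e)|>1/(n^2L)$. For each threshold $t$ used below, at most $Cn^2t+L$ nonbasic edges have $|r(e)|\le t$.

*The upper bound on $N_j$.* We claim that

$$D_j\le L^{27}h\,\nu_j\qquad(0\le j\le n). \tag{6.1}$$

There are six ranges.

1. For $h>h_0$, Lemma 2.1 gives $D_j\le Ch$.
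2. For $L^2/n\le h\le h_0$, Lemma 4.1 gives $D_j\le Ch\ln n/\ln(nh)$.
3. For $1/(nL^{20})\le h\le L^2/n$, Lemma 4.1 with parameter $L^2/n$ gives $D_j\le L^3/n\le L^{23}h$.
4. For $n^{-9/4}\le h\le1/(nL^{20})$, Lemmas 3.4(a) and 5.1 give $D_j\le L^{23}h\nu_j$.
5. For $n^{-9/4}L^{-4}\le h\le n^{-9/4}$, Lemma 5.1 with parameter $n^{-9/4}$ gives $D_j\le L^{23}n^{-2}\le L^{27}h\nu_j$.
6. For $h\le n^{-9/4}L^{-4}$, Lemmas 3.1(a) and 3.4(a) show that rounding changes the cost of a tree path by at most $hL^2n^{1/4}$. It changes the cost of a fundamental cycle by less than $1/(n^2L)$. So $x$ is the unique optimal flow for $a^j$, and $D_j\le hL^2n^{1/4}$.

By Lemma 1.2,
$$N_j\le1+2^j(D_j+D_{j-1})\le L^{28}\nu_j .$$
The first two ranges give $N_j\le C/\varepsilon$ when $2^j\le n^{1-\varepsilon}$.

*The upper bound on $|T\setminus T'|$.* Let $T'$ be an optimal basis for $a^j$. An edge of $T'\setminus T$ is tight for $y^j$, so it has $|r(e)|\le D_j+h\le2L^{27}h\nu_j$. For $h\le1/n$ we have $n^2h\nu_j\le n/\nu_j^4$, and always $n/\nu_j^4\ge1$. Hence

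$$|T\setminus T'|=|T'\setminus T|\le L^{29}\,n/\nu_j^4 . \tag{6.2}$$

For $h>1/n$ this inequality is trivial.

When $n\le2^j\le n^{9/4}$, we have $n/\nu_j^4=k_j$. In range 5, $n/\nu_j^4=1\le L^4k_j$. In range 6, $T'=T$. This proves the upper bound in Theorem 0.3.

*The lower bound on $N_j$.* We show that $N_j\ge\nu_j/L^9$, and may assume $\nu_j\ge L^9$. Apply Lemma 3.4(b) with $\Delta=a^j-a^{j-1}$ and $\ell=\lfloor\nu_j^2/L^{16}\rfloor$. It gives at least $L^{30}n/(8\nu_j^4)$ disjoint paths.

Choose optimal bases for $a^j$ and $a^{j-1}$. By (6.2), at most $3L^{29}n/\nu_j^4$ edges of $T$ are missing from one or the other. So one of the paths, $Q$, lies in both bases. The difference of $y^j-y^{j-1}$ between the ends of $Q$ is $\Delta(Q)$. By Lemma 1.2,
$$N_j\ge\sqrt\ell/10\ge\nu_j/L^9 .$$

*The lower bound on $|T\setminus T'|$.* We show that $|T\setminus T'|\ge\lfloor k_j/L^{117}\rfloor$, and may assume $k_j\ge L^{117}$. Then $k_j=n/\nu_j^4$, and $\ell=\lceil\nu_j^2L^{56}\rceil$ is at most $\sqrt n/L^2$.

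Lemma 3.4(b) with $\Delta=a^j-a$ gives at least $k_j/L^{115}$ disjoint paths with $|\Delta(Q)|\ge h\nu_jL^{28}/10$. By (6.1) this exceeds $D_j$. A path contained in $T\cap T'$ has $|\Delta(Q)|\le D_j$. So each of these paths contains an edge of $T\setminus T'$. ■

## 7. The Late Phases

We use the following case of a theorem of Archer and Shalev [3, Theorem 1.1]. Suppose that graphs on $N\to\infty$ vertices have edge weights in $[0,1]$ and weighted degrees at least $cN$. Suppose that they converge in cut distance to a connected graphon with constant degree function. Choose a spanning tree with probability proportional to the product of its weights, divide its distances by $\sqrt N$, and give it the uniform measure. Then it converges in distribution to the continuum random tree, in the Gromov–Hausdorff–Prokhorov topology.

**Proof of Theorem 0.4** Both $j$ and $j-1$ lie in range 6 of the preceding proof. So with high probability $T$ is tight for both $y^j$ and $y^{j-1}$. Then $2^j(y^j-y^{j-1})(v)$ is the alternating sum of the $j$-th cost bits along the path from $\rho$ to $v$.

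Since $n2^{-j}\to0$, Lemma 2.6 shows that the joint law of $T$ and these bits is within $o(1)$ of $\Pr^*$ in total variation. Put independent random signs on the edges of $T$, and let $Z(v)$ be their sum from $\rho$ to $v$. Under $\Pr^*$ the alternating sum can be taken to be within $1/2$ of $Z(v)/2$. It therefore suffices to show that $\operatorname{osc}(Z)/|V|^{1/4}$ converges in distribution to $R$.

Let $w^*$ be given by (2.3) with $x^*$ and $p^*$ in place of $x$ and $p$. These weights are independent, identically distributed and bounded. We have $x(e)=x^*(e)$ unless $|a(e)-p^*|\le\max|p-p^*|$. By Lemma 2.1, $n^{-2}\sum|w-w^*|\to0$ in probability. So the weights $w$, divided by a constant, converge in probability in cut distance to a multiple of the balanced complete bipartite graphon. Conditioning on $(x,y)$ and passing to subsequences, we may apply the theorem above to $T$.

Take independent uniform vertices $u_0,u_1,\dots$, and let $T_k$ be the subtree spanned by $u_0,\dots,u_k$. For fixed $k$, the rescaled $T_k$ converges to the corresponding subtree of the continuum tree. By Donsker's theorem, the rescaled oscillation of $Z$ on $T_k$ converges to that of Brownian motion on this subtree. Brownian motion on the continuum tree is continuous and the sampled points are dense, so these limits increase to $R$ as $k\to\infty$. It remains to show that $T\setminus T_k$ contributes little, uniformly in $n$.

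Condition on a regular pair. By Wilson's algorithm [18], given $T_k$, the path from a new vertex to $T_k$ is the loop erasure of the chain $\Pi$ run until it hits $T_k$. By (3.2), the chain hits any set of $m$ vertices within four steps with probability at least $cm/n$. Thus

$$\mathrm E\big[\operatorname{dist}(u_i,T_k)^4\mid T_k\big]\le C\,(n/|T_k|)^4\qquad(i>k), \tag{7.1}$$

where $|T_k|$ counts vertices.

Fix $\varepsilon>0$, and condition also on $|T_1|\ge\varepsilon\sqrt n$. The limiting probability of this event tends to one as $\varepsilon\to0$. Put $m_k=\sqrt n\,k^{1/3}$. We claim that for $k_0(\varepsilon)\le k\le n^{5/4}$,

$$\Pr(|T_k|<m_k)\le e^{-ck}. \tag{7.2}$$

Take $k_0\ge\varepsilon^{-3}$, and let $b=\lceil c_0\sqrt n\,k^{-1/3}\rceil$ for a small constant $c_0$. Suppose $|T_i|<m_k$. The first $b$ steps of the walk from $u_{i+1}$ avoid $T_i$ and do not repeat, with probability at least $1-C(b+1)(b+m_k)/n\ge1/2$.

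In each later block of four steps, the walk returns to that initial piece with probability at most $Cb/n$. Since $b\le2c_0|T_i|$, this is at most half its probability of hitting $T_i$. So with probability at least $1/2$ it reaches $T_i$ first, and the initial piece survives loop erasure. Each new vertex thus adds at least $b$ vertices with conditional probability at least $1/4$. Only $O(k^{2/3})$ such successes are needed to reach $m_k$, which proves (7.2).

Let $M_k$ be the largest difference in $Z$ between a vertex of $T_{2k}$ and the nearest vertex of $T_k$. The maximum displacement of a simple random walk of $t$ steps has eighth moment at most $Ct^4$. So (7.1) gives
$$\mathrm E\big[M_k^8;\ |T_k|\ge m_k\big]\le Ck\,(n/m_k)^4=Cn^2k^{-1/3}.$$
By Markov's inequality and (7.2),
$$\Pr\big(M_k>n^{1/4}k^{-1/48}\big)\le Ck^{-1/6}.$$

Sum over $k=k_1,2k_1,4k_1,\dots$ up to $n^{5/4}$. By then every vertex has been sampled, with high probability. Except with probability $Ck_1^{-1/6}+o(1)$, the oscillations of $Z$ on $T$ and on $T_{k_1}$ differ by at most $Cn^{1/4}k_1^{-1/48}$. Let $n\to\infty$, then $k_1\to\infty$, and then $\varepsilon\to0$. ■

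## 8. Relationship to Other Results

Scaling is due to Edmonds and Karp [10], and cost scaling with maximum flow subproblems to Röck [17] and to Bland and Jensen [5]. Their bound of $O(|V|)$ subproblems per bit corresponds to the estimate $\operatorname{osc}(y-y^j)=O(|V|2^{-j})$ from linear programming sensitivity theory [8]. We know of no sharper published bound for random instances. Lemma 1.2 is an instance of the known iteration counts for steepest descent on L-convex functions [14,15]. Our results concern the number of subproblems. Asymptotically faster algorithms for minimum cost flow are known [7].

Hassin and Zemel [12] and Karp, Motwani and Nisan [13] study transportation problems with random capacities and give linear-time algorithms designed for such instances. Isolation arguments show that $O(\log n)$ bits of random costs determine an optimum. See Beier and Vöcking [4] for binary problems and Gamarnik, Shah and Wei [11] for flows. For the present distribution, Theorem 0.3 describes how the basis converges before that point.

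If the basis stayed fixed, rounding would move the potentials by about $hn^{1/4}$. Lemma 5.1 shows that changes of basis make the movement smaller by a power of $n$ in the interior of the middle range. This resembles the connection between chaos and superconcentration developed by Chatterjee [6]. Here the upper and lower exponents agree.

Several devices in the proofs are borrowed. Conditioning a random linear program on its optimal basis goes back at least to Dyer, Frieze and McDiarmid [9]. The comparison of spanning trees with independent choices of parents was used by Alon [2]. The two-sided shift in Lemma 2.6 is Pfister's [16]. Lemma 4.1 is a version of the usual argument that grows level sets in an expander.

## 9. Conclusions

On these problems the late bits, which affect the flow least, require the most maximum flows. The number per bit is governed by the length over which rounding errors accumulate along the optimal basis. Up to logarithmic factors, that length grows as $(2^j/n)^{2/5}$ until it reaches the diameter of the basis.

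The results are asymptotic, and the powers of $\log n$ in the proofs are large. They are not predictions for the sizes tested in [5]. The proofs use both real capacities and exact supplies and demands. Integer capacities introduce degeneracy, and slack in the supplies changes the shape of the basis, so either may change the exponents. We have not determined whether the logarithmic factors in the middle range can be removed.
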